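# Optimal Relative Deviation Margin Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two relative deviation margin bounds for arbitrary hypothesis sets. The first strengthens the main theorem of Cortes, Mohri and Suresh. It replaces their covering number on $2m$ points by a smaller count on $m$ points, has the optimal constant $1/2$ in the exponent instead of $1/4$, and has an exponent of the right order for every moment $\alpha\in(1,2]$. The second determines, up to a universal constant, the best margin bound in terms of the fat-shattering dimension, taken at the optimal scale $\rho/2$. It extends to every hypothesis set the tight guarantees known for halfspaces and for ensembles over finite base sets, and answers a question of Larsen and Schalburg about base sets of finite VC-dimension. We also derive sharper bounds in terms of the maximum Rademacher complexity and for unbounded losses.

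## 1 Introduction

A margin bound controls the error $R(h)$ of a real-valued predictor by the fraction $\widehat R^\rho_S(h)$ of the $m$ training points on which its margin is below $\rho$. Such bounds do not involve the dimension of the feature space, which makes them suitable for kernel methods, boosting and neural networks.

A relative deviation bound has the further property that its complexity term shrinks with the error. The main theorem of Cortes, Mohri and Suresh (2020) has both features. For any hypothesis set $\mathcal H$, any $1<\alpha\le2$ and any $\tau>0$, it states that
$$
\mathbb P\left[\sup_{h\in\mathcal H}\frac{R(h)-\widehat R^\rho_S(h)}{\sqrt[\alpha]{R(h)+\tau}}>\epsilon\right]\le 4\,\mathbb E\big[\mathcal N_\infty(\mathcal H_\rho,\tfrac\rho2,x_1^{2m})\big]\exp\left(-\frac{m^{2(\alpha-1)/\alpha}\epsilon^2}{2^{(\alpha+2)/\alpha}}\right),\tag{1}
$$
where $\mathcal H_\rho$ is $\mathcal H$ truncated to $[-\rho,\rho]$.

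This paper gives two improvements. In Section 3, we replace the right-hand side of (1) by
$$
\min\{m,C_0\}\;\mathbb E[\Pi_\rho(z_1^m)]\,\exp\big(-\tfrac12 m\epsilon^{\alpha/(\alpha-1)}\big).
$$
Here $C_0$ is a universal constant, and the *growth number* $\Pi_\rho$ is at most the covering number and obeys Sauer's bound.

In Section 4, we remove the remaining logarithmic slack. Write $\ell=\widehat R^\rho_S(h)$ and $d=\max\{1,\mathrm{fat}_{\rho/2}(\mathcal H)\}$. With probability at least $1-\delta$, for all $h$ and all $\rho$ with $d\le m$,
$$
R(h)\le \ell+C\sqrt{\ell\,\frac{d\log\frac e\ell+\log\frac1\delta}{m}}+C\,\frac{d\log\frac{em}d+\log\frac1\delta}{m}.\tag{2}
$$
This matches known lower bounds. Section 5 treats unbounded losses, and Section 6 treats specific hypothesis sets.

### 1.1 Previous work and our contributions

**$\ell_\infty$-covering based bounds.** Inequality (1) extends the binary relative deviation bounds of Vapnik (1998) and Anthony and Shawe-Taylor (1993), and the margin bounds of Bartlett (1998). In the binary case, Catoni (2004) obtains better constants by enlarging the ghost sample, and Portier (2026) lowers the leading constant. *Our contribution:* We obtain the optimal exponent with a complexity measured on only $m$ points.

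**Fat-shattering and Rademacher complexity bounds.** Inequality (1) is usually combined with an entropy estimate. Alon et al. (1997) give order $d\log^2m$. Rudelson and Vershynin (2006) give $d\log^{1+\eta}(em/d)$, with the dimension taken at a scale proportional to $\eta\rho$. Aiyer et al. (2026) give $d\log^2 m$ near the optimal scale, and logarithmic growth in $m$ at a coarser covering radius. Each of these leaves at least a factor $\log(m/d)$ under the square root in (2). The Rademacher bound of Srebro, Sridharan and Tewari (2010) has a factor $\log^3m$.

For additive deviations, Alon, Hanneke, Moran and Waknine (2026) prove uniform convergence at the optimal rate and scale, and Zou (2026) bounds a Rademacher average of partial concept classes by $O(\sqrt{d/m})$. Both use $\epsilon$-covers of partial classes, whose log-size can be of order $d\log^2(1/\epsilon)$ (Alon et al., 2026). *Our contribution:* We prove a localized, exponential-moment version of Zou's inequality with a single logarithm. The proof is a recursion that does not use such covers, and it yields (2).

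**Tight bounds in special cases.** For binary-valued classes, rates of the form (2) are classical; see Li, Long and Srinivasan (2001). Larsen and Schalburg prove (2) for halfspaces with $d=\rho^{-2}$ (2025a), and for ensembles over $N$ base classifiers with $d=\rho^{-2}\log N$ (2025b). They leave open the case of base sets of finite VC-dimension, for which Høgsgaard and Larsen (2025) have extra logarithmic factors.

Høgsgaard (2026) settles that case when $\ell=0$, and his argument applies to any class of finite fat-shattering dimension. The $\epsilon$-net theorem for partial classes of Bourneuf, Charbit and Thomassé (2025) is a related result. We therefore claim no novelty for (2) at $\ell=0$. *Our contribution:* We cover all values of $\ell$ and all hypothesis sets.

## 2 Symmetrization

This section introduces two complexity measures and two lemmas that relate them to relative deviations. The proofs are in Appendix A.

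Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$, and let $S=z_1^m\sim\mathcal D^m$ with $z_i=(x_i,y_i)$. Let $\mathcal H$ be a non-empty set of functions from $\mathcal X$ to $\mathbb R$. For $\rho>0$, define
$$
R(h)=\mathbb P_{(x,y)\sim\mathcal D}[yh(x)\le0],\qquad \widehat R^\rho_S(h)=\frac1m\sum_{i=1}^m1_{y_ih(x_i)<\rho}.
$$
We make the usual measurability assumptions, which hold for instance when $\mathcal H$ is countable. Throughout, $\delta\in(0,1)$, $0\log(e/0)=0$, and $C$ is a universal constant that may change from line to line.

Say that $h$ gives $(x,y)$ the *bit* $1$ if $yh(x)\le0$, and the bit $0$ if $yh(x)\ge\rho$. Otherwise it gives no bit. A word $b\in\{0,1\}^n$, with $0\le n\le m$, is *realized* on $z_1^m$ if some $h\in\mathcal H$ gives $z_i$ the bit $b_i$ for every $i\le n$.

The realized words form a binary tree under the prefix order. The **growth number** $\Pi_\rho(z_1^m)$ is its number of leaves. If $\mathcal H$ takes values in $\{-\rho,\rho\}$, this is the usual number of dichotomies.

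A set of indices is *shattered* if every assignment of bits to it is given by some $h\in\mathcal H$. Let $d_\rho(z_1^m)$ be the largest size of a shattered set, and let $d_\rho(\mathcal H)$ be its supremum over all finite samples.

Recall that $\mathrm{fat}_\gamma(\mathcal H)$ is the largest number of points $x_i$, with thresholds $r_i$, on which $\mathcal H$ realizes every choice between $h(x_i)\ge r_i+\gamma$ and $h(x_i)\le r_i-\gamma$. Covering numbers use open balls, as in Bartlett (1998). This convention is needed in (1), since one closed ball of radius $\rho/2$ covers $\{0,\rho\}^{\mathcal X}$.

**Lemma 1.** *For every sample,*
$$
\Pi_\rho(z_1^m)\le\mathcal N_\infty(\mathcal H_\rho,\tfrac\rho2,x_1^m),\qquad \Pi_\rho(z_1^m)\le\sum_{i=0}^{d_\rho(z_1^m)}\binom mi,\qquad d_\rho(z_1^m)\le\mathrm{fat}_{\rho/2}(\mathcal H).
$$

The first symmetrization lemma keeps a random part of $S$ and adds fresh points, all of which are required to be misclassified. Høgsgaard (2026) uses a ghost sample of this kind in the zero-loss case. Passing to a random part of the sample parallels the proofs of Chernoff bounds by Schmidt, Siegel and Srinivasan (1995) and Impagliazzo and Kabanets (2010).

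Write $j(b)$ and $k(b)$ for the numbers of zeros and ones in a word $b$.

**Lemma 2.** *Let $E$ be an event, and choose $h_S\in\mathcal H$ for each $S\in E$. Put $r=R(h_S)$ and $a=m\widehat R^\rho_S(h_S)$. For any fixed prefix-free set $\mathcal B$ of words of length at most $m$,*
$$
\mathbb E\left[1_E\sum_{b\in\mathcal B}r^{k(b)}\prod_{i=0}^{j(b)-1}\Big(1-\frac a{m-i}\Big)_+\right]\le\mathbb E[\Pi_\rho(z_1^m)].
$$

The second lemma uses partial concept classes (Alon, Hanneke, Holzman and Moran, 2021). We represent a *partial class* on a finite set $I$ as a non-empty family $\mathcal P$ of pairs $(A,B)$ of disjoint subsets of $I$, closed under shrinking $A$ and $B$. Its *dimension* is the largest size of a set $J$ such that $(A,J\setminus A)\in\mathcal P$ for all $A\subseteq J$.

For $\sigma\in\{-1,+1\}^I$ and $U\subseteq I$, let $U^\pm=\{i\in U:\sigma_i=\pm1\}$. For real $K>0$, define
$$
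Z_K(\mathcal P,\sigma)=\max\Big\{\big(|A|-|I^-\setminus B|\big)_+:\ (A,B)\in\mathcal P,\ A\subseteq I^+,\ B\subseteq I^-,\ |A|\le K\Big\}.
$$
A sample $z_1^{2m}$ defines a partial class $\mathcal P_\rho(z_1^{2m})$ on $\{1,\dots,2m\}$. It consists of the pairs $(A,B)$ for which some $h\in\mathcal H$ gives bit $1$ on $A$ and bit $0$ on $B$. Its dimension is $d_\rho(z_1^{2m})$.

**Lemma 3.** *Let $z_1^{2m}\sim\mathcal D^{2m}$, and let $\sigma$ be an independent uniform sign vector. For any positive sequences $(K_j)$ and $(t_j)$,*
$$
\mathbb P\Big[\exists h,j:\ mR(h)\le K_j,\ \lfloor mR(h)\rfloor-m\widehat R^\rho_S(h)>t_j\Big]\le4\,\mathbb P\Big[\exists j:\ Z_{K_j}(\mathcal P_\rho(z_1^{2m}),\sigma)>t_j\Big].
$$

## 3 Relative deviation margin bounds – Growth numbers

Our first bound is distribution-dependent and needs no assumption on $\mathcal H$. Let $\kappa_m=\min\{m,C_0\}$, where $C_0=2e^{64}$. We have not tried to optimize $C_0$.

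**Theorem 4 (Relative deviation margin bound with optimal exponent).** *For all $\rho>0$, $\epsilon>0$ and $1<\alpha\le2$,*
$$
\mathbb P\Big[\exists h\in\mathcal H:\ R(h)-\widehat R^\rho_S(h)>\epsilon\sqrt[\alpha]{R(h)}\Big]\le\kappa_m\,\mathbb E[\Pi_\rho(z_1^m)]\exp\left(-\frac{m\epsilon^{\alpha/(\alpha-1)}}2\right).
$$

The proof is in Appendix B. It applies Lemma 2 to words of length about $m\epsilon/\sqrt{R(h)}$. A union bound over this length gives the factor $m$. Choosing the length by a stopping rule gives the factor $C_0$.

The event in Theorem 4 contains the event in (1) for every $\tau>0$. To compare the bounds, put $s=m\epsilon^{\alpha/(\alpha-1)}$. Inequality (1) is trivial for $s\le1$. For $s\ge1$, its exponent is $s^{2-2/\alpha}/2^{1+2/\alpha}\le s/4$, whereas ours is $s/2$. By Lemma 1, our bound is then at most $\frac{\kappa_m}4e^{-s/4}$ times that of (1).

The exponent is sharp already for one $\{-\rho,\rho\}$-valued hypothesis with error $r$. For $\alpha=2$, Cramér's theorem gives the decay rate $(1+o(1))\epsilon^2/(2(1-r))$ per sample point as $\epsilon\to0$. Since $r$ can be small, the constant $1/2$ cannot be increased. For general $\alpha$, take $r$ just above $\epsilon^{\alpha/(\alpha-1)}$. The event then has probability at least $(1-r)^m$, so the order of the exponent cannot be improved.

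**Corollary 5.** *Fix $\rho>0$ and let $\beta=\frac2m\big(\log\mathbb E[\Pi_\rho(z_1^m)]+\log\frac{\kappa_m}\delta\big)$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\alpha\in(1,2]$,*
$$
R(h)-\widehat R^\rho_S(h)\le\min\big\{R(h),\sqrt{\beta R(h)}\big\}\le R(h)^{1/\alpha}\beta^{1-1/\alpha},
$$
$$
R(h)\le\widehat R^\rho_S(h)+\sqrt{\beta\,\widehat R^\rho_S(h)}+\beta.
$$
*If $d$ is an integer with $\max\{1,\mathrm{fat}_{\rho/2}(\mathcal H)\}\le d\le m$, then $\beta\le\frac2m\big(d\log\frac{em}d+\log\frac{\kappa_m}\delta\big)$.*

*Proof.* Apply Theorem 4 with $\alpha=2$ and $\epsilon=\sqrt\beta$, and bound the minimum by a weighted geometric mean. Solving $R\le\ell+\sqrt{\beta R}$ gives $R\le\ell+\beta/2+\sqrt{\beta\ell+\beta^2/4}\le\ell+\sqrt{\beta\ell}+\beta$. The last claim follows from Lemma 1 and $\sum_{i\le d}\binom mi\le(em/d)^d$. ∎

The corresponding corollary of Cortes et al. (2020) has complexity of order $\mathrm{fat}_{\rho/16}(\mathcal H)\log^2m$.

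## 4 Relative deviation margin bounds – Fat-shattering dimension

Corollary 5 still has $\log(em/d)$ under the square root. We now replace it by a logarithm of the loss.

### 4.1 Dimension-based margin bounds

**Lemma 6.** *Let $d\ge1$ be an integer, and let $\mathcal P$ be a partial class of dimension at most $d$ on at most $N$ points. For uniform $\sigma$, all $0<K\le N$ and all $\lambda\ge0$,*
$$
\log\mathbb E\,e^{\lambda Z_K(\mathcal P,\sigma)}\le48\lambda^2K+768\,d\Big(5+\log\frac NK\Big).
$$

The proof is in Appendix C. It reveals the signs on a random set of density $32d/K$. Given those signs, the restriction of the optimal pair $(A,B)$ to that set can be described by naming only $O(d)$ points, which is why a single logarithm suffices. A predictor trained on this restriction splits the remaining points into two parts. Each part carries a problem of the same type with $K/8$ in place of $K$.

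**Theorem 7 (Relative deviation margin bound with optimal rate).** *Fix $\rho>0$. Let $d\ge1$ be an integer such that $\mathbb P[d_\rho(z_1^{2m})>d]\le\delta/8$, which holds in particular if $d\ge\mathrm{fat}_{\rho/2}(\mathcal H)$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
$$
R(h)-\widehat R^\rho_S(h)\le C\sqrt{R(h)\,\frac{d\log\frac e{R(h)}+\log\frac1\delta}m}.
$$

The proof, also in Appendix C, combines Lemmas 3 and 6. The bound can be made uniform in $\rho$ without the customary $\log\log$ term.

**Corollary 8.** *With probability at least $1-\delta$, inequality (2) holds with $\ell=\widehat R^\rho_S(h)$ for all $h\in\mathcal H$, all $\rho>0$ and all real $d$ with $\max\{1,d_\rho(\mathcal H)\}\le d\le m$.*

*Proof.* For each integer $k\ge1$ and each $\rho$ with $d_\rho(\mathcal H)\le k$, apply Theorem 7 with dimension $k$ and confidence parameter $2^{-k}\delta$. For fixed $k$, the failure events increase as $\rho$ decreases, so their union has probability at most $2^{-k}\delta$. Take a union bound over $k$, use $k=\lfloor d\rfloor$, and absorb $k\log2$ into the dimension term. The inequality of Theorem 7 then holds for all the stated $h$, $\rho$ and $d$.

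Write $R=R(h)$. If $R\le\max\{\ell,d/m\}$, then (2) is immediate. If $\ell<R\le2\ell$, then
$$R\big(d\log\tfrac eR+\log\tfrac1\delta\big)\le2\ell\big(d\log\tfrac e\ell+\log\tfrac1\delta\big),$$
which gives (2). In the remaining case, $R-\ell\ge R/2$ and $\log\frac eR\le\log\frac{em}d$. Squaring gives $R\le4C^2(d\log\frac{em}d+\log\frac1\delta)/m$. ∎

### 4.2 Maximum Rademacher complexity

Let $\mathfrak R_m^{\max}(\mathcal H)=\sup_{x_1^m}\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i)$, and put
$$\beta_\rho=\max\Big\{\frac1m,\ \frac{16\,\mathfrak R_m^{\max}(\mathcal H)^2}{\rho^2}\Big\}.$$

**Corollary 9.** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\rho>0$ with $\beta_\rho<1$, writing $\ell=\widehat R^\rho_S(h)$,*
$$
R(h)\le\ell+C\sqrt{\ell\Big(\beta_\rho\log\frac e\ell+\frac{\log\frac1\delta}m\Big)}+C\Big(\beta_\rho\log\frac e{\beta_\rho}+\frac{\log\frac1\delta}m\Big).
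$$

*Proof.* Suppose $1\le n\le m$ labeled points are shattered. Repeat each $k=\lfloor m/n\rfloor\ge m/(2n)$ times, and complete the sample arbitrarily. Let $\Sigma_u$ be the sum of $\sigma_iy_i$ over the copies of the $u$-th point. Choose $h$ giving that point bit $0$ if $\Sigma_u>0$ and bit $1$ otherwise.

These copies contribute at least $\rho(\Sigma_u)_+$ to $\sum_i\sigma_ih(x_i)$, and the arbitrary points contribute zero in expectation. Khintchine's inequality $\mathbb E|\Sigma_u|\ge\sqrt{k/2}$ gives $m\mathfrak R_m^{\max}(\mathcal H)\ge\rho\sqrt{nm}/4$. Hence $\min\{d_\rho(\mathcal H),m\}\le m\beta_\rho<m$, and Corollary 8 applies with $d=m\beta_\rho$. ∎

The two occurrences of $\log^3m$ in the bound of Srebro et al. (2010, Theorem 5) thus become $\log(e/\ell)$ and $\log(e/\beta_\rho)$.

### 4.3 Optimality

Halfspaces with unit normals on the unit ball have $d_\rho(\mathcal H)=O(\rho^{-2})$. For them, Grønlund, Kamma and Larsen (2020) prove the following lower bound, as restated by Larsen and Schalburg (2025a, Theorem 1). If $Cm^{-1/2}<\rho<1/C$ and $\ell\in[0,1]$, there is a distribution under which, with constant probability, some $h$ has $\widehat R^\rho_S(h)\le\ell$ and
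$$
R(h)-\widehat R^\rho_S(h)=\Omega\left(\sqrt{\frac{\ell\log(e/\ell)}{\rho^2m}}+\frac{\log(\rho^2m)}{\rho^2m}\right).
$$
Both dimension terms in (2) are therefore necessary. The confidence terms have the order of the binomial tail for a single hypothesis.

The scale $\rho/2$ is also optimal. Let $x$ be uniform on $[0,1]$, let $y=1$, and let $\mathcal H=\{\rho1_F:F\text{ finite}\}$. Then $\mathrm{fat}_\gamma(\mathcal H)=0$ for every $\gamma>\rho/2$, yet every sample admits an $h$ with $\widehat R^\rho_S(h)=0$ and $R(h)=1$.

## 5 Generalization bounds for unbounded loss functions

Following Cortes et al. (2020), we pass to unbounded losses by integrating over thresholds. Let $L(h,z)\ge0$ be a loss with mean $\mathcal L(h)$, empirical mean $\widehat{\mathcal L}_S(h)$ and $\alpha$-th moment $\mathcal L_\alpha(h)$. Fix $\rho>0$. Let $\beta$ be the quantity of Corollary 5 for the family $\{z\mapsto t-L(h,z):h\in\mathcal H,\ t>0\}$, with all labels equal to $+1$.

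**Corollary 10.** *With probability at least $1-\delta$, for all $\alpha\in(1,2)$ and all $h$ with $\mathcal L_\alpha(h)<\infty$,*
$$
\mathcal L(h)\le\widehat{\mathcal L}_S(h)+\rho+\frac{\alpha}{(\alpha-1)(2-\alpha)}\,\mathcal L_\alpha(h)^{1/\alpha}\beta^{1-1/\alpha}.
$$

*Proof.* Let $P_t=\mathbb P[L(h,z)\ge t]$. By Corollary 5, $P_t$ exceeds the empirical frequency of $\{L(h,z)>t-\rho\}$ by at most $\min\{P_t,\sqrt{\beta P_t}\}$. Integrating over $t>\rho$ gives, for any $t_1\ge0$,
$$
\mathcal L(h)-\rho-\widehat{\mathcal L}_S(h)\le\int_0^{t_1}\sqrt{\beta P_t}\,dt+\int_{t_1}^\infty P_t\,dt.
$$
Use $P_t\le\mathcal L_\alpha(h)t^{-\alpha}$ and take $t_1=(\mathcal L_\alpha(h)/\beta)^{1/\alpha}$. The two integrals are at most $\frac2{2-\alpha}$ and $\frac1{\alpha-1}$ times $\mathcal L_\alpha(h)^{1/\alpha}\beta^{1-1/\alpha}$. ∎

For fixed $\alpha<2$, the bound derived from (1) has an additional logarithmic factor, and its complexity appears with the power $1/2$ instead of $1-1/\alpha$.

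## 6 Applications

By Corollary 9, an estimate $\mathfrak R_m^{\max}(\mathcal H)\le\sqrt{M/m}$ yields (2) with $d=\max\{1,M/\rho^2\}$ whenever $d\le m$. (If $\beta_\rho\ge1$, then $d\ge m/16$ and (2) is trivial.) We give three examples.

**Linear hypothesis sets.** For $\|\mathbf w\|_2\le1$ and $\|\mathbf x\|_2\le1$, one can take $M=1$. This recovers the theorem of Larsen and Schalburg (2025a).

**Ensembles.** Let $\mathcal H$ be the convex hull of a set of $\{-1,+1\}$-valued classifiers of VC-dimension $v\ge1$. Taking the convex hull does not change the Rademacher complexity, so the standard bound for VC classes gives $M=Cv$. With probability at least $1-\delta$, for all $h$ and all $\sqrt{v/m}\le\rho\le1$,
$$
R(h)\le\ell+C\sqrt{\ell\left(\frac{v\log\frac e\ell}{\rho^2m}+\frac{\log\frac1\delta}m\right)}+C\left(\frac{v\log\frac{e\rho^2m}v}{\rho^2m}+\frac{\log\frac1\delta}m\right).
$$
This is the bound that Larsen and Schalburg (2025b) leave open. The bound of Høgsgaard and Larsen (2025) has $\log u\,(\log\log u)^2$, with $u=\rho^2m/v$, in place of both logarithms multiplying $v$.

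**Feed-forward neural networks.** Consider ReLU networks of depth $D$ on the unit ball whose weight matrices have Frobenius norms at most $M_1,\dots,M_D$. Golowich, Rakhlin and Shamir (2018, Theorem 1) show that $\mathfrak R_m^{\max}\le(\sqrt{2D\log2}+1)\prod_jM_j/\sqrt m$. Hence (2) holds with $d=\max\{1,D\prod_jM_j^2/\rho^2\}$, independently of the width.

## 7 Conclusion

We gave a relative deviation margin bound with optimal exponent, and a second one with optimal dependence on the fat-shattering dimension, the empirical margin loss and the sample size. Two questions remain. The constants in Theorem 7 are large, and we do not know whether its rate can be combined with the sharp constant of Theorem 4. Also, Corollary 9 uses the maximum Rademacher complexity, so it does not subsume the distribution-dependent peeling bound of Cortes et al. (2020).

## Appendix A. Symmetrization

**Proof of Lemma 1.** Choose a hypothesis realizing each leaf. Two distinct leaves disagree at some position $i$, so the truncations of their hypotheses differ by at least $\rho$ at $x_i$. No open ball of radius $\rho/2$ contains both. This proves the first inequality.

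Let $d=d_\rho(z_1^m)$. The number of leaves is one plus the number of nodes with two children. If $d=0$, there are no such nodes. Otherwise, view those at depth $t$ as a subset of $\{0,1\}^t$. If this subset shatters $J$ in the ordinary sense, then $\mathcal H$ shatters $J\cup\{t+1\}$. Its VC-dimension is therefore at most $d-1$, and Sauer's lemma gives
$$
\Pi_\rho(z_1^m)\le1+\sum_{t=0}^{m-1}\sum_{i=0}^{d-1}\binom ti=\sum_{i=0}^d\binom mi.
$$
Finally, a shattered set is $\rho/2$-fat-shattered with thresholds $r_i=y_i\rho/2$. ∎

**Proof of Lemma 2.** Fix $b\in\mathcal B$ of length $n$. Build a sample of size $n$ as follows. Fill the positions of the zeros of $b$ with points of $S$, whose indices are drawn uniformly without replacement and independently of $S$. Fill the other positions with fresh draws from $\mathcal D$. This sample has law $\mathcal D^n$.

Given $S\in E$, the hypothesis $h_S$ gives bit $0$ to exactly $m-a$ points of $S$. It therefore realizes $b$ on the new sample with probability $r^{k(b)}\prod_{i<j(b)}(1-\frac a{m-i})_+$. Hence
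$$
\mathbb P[b\text{ is realized on }z_1^m]\ge\mathbb E\Big[1_E\,r^{k(b)}\prod_{i<j(b)}\Big(1-\frac a{m-i}\Big)_+\Big].
$$
Sum over $b\in\mathcal B$. Since $\mathcal B$ is prefix-free, its realized words extend to distinct leaves, so there are at most $\Pi_\rho(z_1^m)$ of them. ∎

**Proof of Lemma 3.** Let $I=\{1,\dots,2m\}$. With probability at least $1/2$, we have $|I^-|\le m\le|I^+|$. Fix such a $\sigma$. Generate a sample with law $\mathcal D^{2m}$ by placing the first $|I^-|$ points of $S$ on $I^-$ and fresh points on $I^+$.

Suppose $S$ lies in the event on the left, and fix witnesses $h$ and $j$ depending only on $S$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So, with conditional probability at least $1/2$, $h$ gives bit $1$ on some $A\subseteq I^+$ of size exactly $\lfloor mR(h)\rfloor\le K_j$.

Let $B$ be the set of indices in $I^-$ to which $h$ gives bit $0$. Then $|I^-\setminus B|\le m\widehat R^\rho_S(h)$, and so $Z_{K_j}>t_j$. ∎

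## Appendix B. Relative deviation margin bounds – Growth numbers

Fix $0<\epsilon<1$ and put $s=m\epsilon^2$. For $r\in(\epsilon^2,1]$, define
$$
\nu_r=\frac{m\epsilon}{\sqrt r}<m,\qquad \xi_r(t)=\frac{r(\nu_r-t)}{m-t},\qquad G_r(n)=\prod_{t=0}^{n-1}\big(1+\xi_r(t)\big),
$$
for real $0\le t\le\nu_r$ and integer $0\le n\le\lceil\nu_r\rceil$. The function $\xi_r$ is decreasing and takes values in $[0,1]$.

**Lemma 11.** *If $0\le\eta\le1$ and $(1-\eta)\nu_r\le n\le\lceil\nu_r\rceil$, then $\log G_r(n)\ge s(\frac12-\eta^2)$.*

*Proof.* Let $p=\nu_r/m<1$ and $v\in[0,1]$, so that $\xi_r(v\nu_r)=rp(1-v)/(1-pv)$. We use in turn $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$, then $r\le1$, then $1/(1+w)\ge1-w$ for $w>-1$:
$$
\log\big(1+\xi_r(v\nu_r)\big)\ge\frac{rp(1-v)}{1-pv+\frac{rp}2(1-v)}\ge\frac{rp(1-v)}{1+\frac p2(1-3v)}\ge rp\,f(v),
$$
where $f(v)=(1-v)\big(1-\frac p2(1-3v)\big)$. Since $\int_0^1(1-v)(1-3v)\,dv=0$, we have $\int_0^1f=\frac12$. Moreover, $f(v)\le2(1-v)$ and $\nu_rrp=s$. As $\xi_r$ is decreasing and non-negative,
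$$
\log G_r(n)\ge\int_0^{(1-\eta)\nu_r}\log\big(1+\xi_r(t)\big)\,dt\ge s\int_0^{1-\eta}f\ge s\big(\tfrac12-\eta^2\big).\qquad∎
$$

**Proof of Theorem 4.**

*Reduction to $\alpha=2$.* Let $r_0=\epsilon^{\alpha/(\alpha-1)}$. If $R(h)-\widehat R^\rho_S(h)>\epsilon R(h)^{1/\alpha}$, then $R(h)>r_0$, and so
$$\epsilon R(h)^{1/\alpha}\ge\epsilon\, r_0^{1/\alpha-1/2}\sqrt{R(h)}=\sqrt{r_0R(h)}.$$
The general case thus follows from the case $\alpha=2$ with $\sqrt{r_0}$ in place of $\epsilon$. From now on $\alpha=2$. We may assume $\epsilon<1$, since the event is otherwise empty.

*Applying Lemma 2.* Let $E$ be the event in the theorem and $h_S$ a witness, with $r$ and $a$ as in Lemma 2. On $E$, we have $r>\epsilon^2$ and $a<r(m-\nu_r)$.

Consider a word of length at most $\lceil\nu_r\rceil$. If its $(i+1)$-th zero is at position $t+1$, then $i\le t<\nu_r$, and
$$
1-\frac a{m-i}\ge1-\frac{r(m-\nu_r)}{m-t}=1-r+\xi_r(t).
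$$
Let $Q_r$ be the law of $\lceil\nu_r\rceil$ independent bits, where bit $t+1$ equals $1$ with probability $q_r(t)=r/(1+\xi_r(t))$. Write $Q_r(b)$ for the probability that these bits begin with $b$. Then $G_r(|b|)Q_r(b)$ has a factor $r$ for each one of $b$, and a factor $1-r+\xi_r(t)$ for a zero at position $t+1$. Lemma 2 therefore gives, for every fixed prefix-free $\mathcal B$,
$$
\mathbb E[\Pi_\rho(z_1^m)]\ge\mathbb E\Big[1_E\sum_{b\in\mathcal B,\ |b|\le\lceil\nu_r\rceil}G_r(|b|)\,Q_r(b)\Big].\tag{3}
$$

*The factor $m$.* Take $\mathcal B=\{0,1\}^n$. By (3) and Lemma 11 with $\eta=0$,
$$\mathbb E[\Pi_\rho(z_1^m)]\ge e^{s/2}\,\mathbb P\big[E\text{ and }\lceil\nu_r\rceil=n\big].$$
Summing over $n=1,\dots,m$ proves the bound with the factor $m$.

*The factor $C_0$.* If $s\le128$, the bound is trivial because $\Pi_\rho\ge1$. Assume $s>128$, and put $\theta=4/\sqrt s<1/2$. Define
$$
\mu_r=\int_0^{\nu_r}q_r(t)\,dt=\int_0^1\Big(\frac1{r\nu_r}+\frac{1-v}{m-v\nu_r}\Big)^{-1}dv.
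$$
As $r$ increases, $r\nu_r$ increases and $\nu_r$ decreases, so $\mu_r$ increases. Also $\mu_r\ge r\nu_r/2\ge s/2$. In particular, $\mu_r\ge64$, $\theta\mu_r\ge22$ and $\theta^2\mu_r\ge8$.

Call a word $b$ of length at most $m$ *terminal* if some $r'\in(\epsilon^2,1]$ satisfies $|b|\ge\nu_{r'}$ and $k(b)\ge(1-\theta)\mu_{r'}$. Let $\mathcal B$ be the set of terminal words with no terminal proper prefix. This set is prefix-free and does not depend on $S$.

Fix $r$, draw a word from $Q_r$, and let $k_n$ be the number of ones among its first $n$ bits. Note that $\operatorname{Var}k_n\le\mathbb Ek_n$. Put $n_0=\lceil\nu_r\rceil$ and $n_1=\lfloor(1-2\theta)\nu_r\rfloor$. Since $q_r$ is increasing and at most $1$,
$$
|\mathbb Ek_{n_0}-\mu_r|\le1,\qquad\mathbb Ek_{n_1}\le\int_0^{(1-2\theta)\nu_r}q_r\le(1-2\theta)\mu_r.
$$
Chebyshev's inequality gives
$$
Q_r\big[k_{n_0}<(1-\theta)\mu_r\big]\le\frac{\mu_r+1}{(\theta\mu_r-1)^2}\le\frac14,\qquad Q_r\big[k_{n_1}\ge(1-\theta)\mu_r\big]\le\frac1{\theta^2\mu_r}\le\frac18.
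$$

Suppose neither event occurs. The whole word is then terminal, with $r'=r$. No prefix of length at most $n_1$ is terminal. Indeed, its witness would satisfy $\nu_{r'}\le\nu_r$, hence $r'\ge r$, and hence $k_{n_1}\ge(1-\theta)\mu_r$.

Thus, with probability at least $1/2$, the word has a prefix in $\mathcal B$ of length greater than $(1-2\theta)\nu_r$. By Lemma 11 with $\eta=2\theta$, the sum in (3) is at least $\frac12e^{s/2-64}$ for every $r$. Therefore $\mathbb P[E]\le2e^{64}\,\mathbb E[\Pi_\rho(z_1^m)]\,e^{-s/2}$. ∎

## Appendix C. Relative deviation margin bounds – Fat-shattering dimension

We use the following theorem of Haussler, Littlestone and Warmuth (1994). Given a family of subsets of a finite set with VC-dimension at most $d$, join two members when they differ in exactly one element. This *one-inclusion graph* has an orientation with all out-degrees at most $d$. The next lemma is its standard consequence for partial classes.

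**Lemma 12.** *Let $\mathcal P$ be a partial class on $I$ of dimension at most $d$. There is a $\{0,1\}$-valued function $\psi(A',B',i)$, defined for all disjoint $A',B'\subseteq I$ and $i\in I\setminus(A'\cup B')$, such that for every $(A,B)\in\mathcal P$,*
$$
\big|\{i\in A\cup B:\ \psi(A\setminus\{i\},B\setminus\{i\},i)\ne1_{i\in A}\}\big|\le d.
$$

*Proof.* For each $Y\subseteq I$, the family $\mathcal P_Y=\{A\subseteq Y:(A,Y\setminus A)\in\mathcal P\}$ has VC-dimension at most $d$. Fix an orientation of its graph as above.

Given $(A',B',i)$, let $Y=A'\cup B'\cup\{i\}$. If exactly one of $A'$ and $A'\cup\{i\}$ lies in $\mathcal P_Y$, select it. If both do, select the head of the edge between them. If neither does, select $A'$. Let $\psi=1$ exactly when the selected set contains $i$. Each error for $(A,B)$ corresponds to a distinct edge leaving $A$ in the graph of $\mathcal P_{A\cup B}$. ∎

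Write $\sigma(U)=|U^+|-|U^-|$. The next bound does not depend on the size of $U$.

**Lemma 13.** *For any fixed finite set $U$, uniform signs $\sigma$ and $0\le\theta\le1/4$,*
$$\mathbb E\big[e^{\theta\sigma(U)}1_{|U^-|\le2K}\big]\le e^{4\theta^2K}.$$

*Proof.* The left-hand side is at most
$$
e^{4\theta^2K}\,\mathbb E\,e^{\theta\sigma(U)-2\theta^2|U^-|}=e^{4\theta^2K}\Big(\frac{e^\theta+e^{-\theta-2\theta^2}}2\Big)^{|U|}.
$$
We have $e^u\le1+u+0.6u^2$ for $u\le1/4$, and $(\theta+2\theta^2)^2\le2.25\,\theta^2$. So the numerator is at most $2-2\theta^2+1.95\,\theta^2\le2$. ∎

**Proof of Lemma 6.** Fix $N$ and $d$, and let $\Phi(K,\lambda)$ denote the claimed bound. We prove it for all classes, all $\lambda\ge0$ and all $K\le\min\{N,32d\cdot8^n\}$, by induction on $n\ge0$.

Note that $Z_K\le K$. If $K\le32d$, then $\lambda K\le\lambda^2K+K/4\le\Phi(K,\lambda)$, which is the base case. If $\lambda\ge1/48$, then $\lambda K\le48\lambda^2K$. We may therefore assume that $K>32d$, that $\lambda<1/48$, and that the claim holds for $K/8$.

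*Step 1: a short list of partitions.* Let $T\subseteq I$ contain each point independently with probability $p=32d/K$, independently of $\sigma$. Let $\mathcal W=\{W\subseteq T:|W|\le256d\}$. Since $N\ge K$,
$$
\mathbb E|\mathcal W|\le\sum_{i=0}^{256d}\frac{(Np)^i}{i!}\le\Big(\frac NK\Big)^{256d}e^{32d}.\tag{4}
$$
With $\psi$ from Lemma 12, define for $W\in\mathcal W$
$$
U_W=\{i\in I\setminus T:\ \psi(W^+,T^-\setminus W,i)=1\},\qquad V_W=I\setminus(T\cup U_W).
$$
These sets depend only on $W$, $T$ and the signs on $T$.

Let $\mathcal P^*=\{(B,A):(A,B)\in\mathcal P\}$, and let $\mathcal P|_V$ be the class on $V$ formed by the pairs of $\mathcal P$ contained in $V$. Neither operation increases the dimension. With signs restricted to the relevant set, put
$$
F_1(W)=e^{\lambda\sigma(U_W)}1_{|U_W^-|\le2K},\qquad F_2(W)=e^{\lambda Z_{K/8}(\mathcal P|_{V_W},\,\sigma)},\qquad F_3(W)=e^{\lambda Z_{K/8}(\mathcal P^*|_{U_W},\,-\sigma)}.
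$$

*Step 2: the list usually contains a good partition.* Fix $\sigma$ with $Z_K>0$, and fix a maximizing pair $(A,B)$. Then $|I^-\setminus B|<|A|\le K$. Let
$$
W=T\cap\big(A\cup(I^-\setminus B)\big).
$$
We have $\mathbb E_T|W|\le2Kp=64d$. Moreover, $W^+=A\cap T$ and $T^-\setminus W=B\cap T$.

For $i\in A\cup B$, let $e_i$ be the indicator that $\psi\big((A\cap T)\setminus\{i\},(B\cap T)\setminus\{i\},i\big)\ne1_{i\in A}$. This variable is independent of the event $\{i\in T\}$. Lemma 12, applied to $(A\cap T,B\cap T)$, gives
$$
p\,\mathbb E_T\sum_{i\in A\cup B}e_i=\mathbb E_T\sum_{i\in(A\cup B)\cap T}e_i\le d.
$$
Hence $\mathbb E_T\sum_ie_i\le K/32$. By two applications of Markov's inequality, with probability at least $1/2$ over $T$, both $|W|\le256d$ and $\sum_ie_i\le K/8$.

In that case $W\in\mathcal W$. Write $U=U_W$ and $V=V_W$. Every $i$ in $A\cap V$ or $B\cap U$ has $e_i=1$, so
$$
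|A\cap V|\le K/8,\qquad|B\cap U|\le K/8,\qquad|U^-|\le|B\cap U|+|I^-\setminus B|\le2K.\tag{5}
$$

*Step 3: decomposition.* For such a $T$, split $Z_K=|A|-|I^-\setminus B|$ over $T$, $V$ and $U$. By (5), the three parts satisfy
$$
\begin{aligned}
|A\cap T|-|T^-\setminus B|&\le256d,\\
|A\cap V|-|V^-\setminus B|&\le Z_{K/8}(\mathcal P|_V,\sigma),\\
|A\cap U|-|U^-\setminus B|&=\sigma(U)+|B\cap U|-|U^+\setminus A|\le\sigma(U)+Z_{K/8}(\mathcal P^*|_U,-\sigma).
\end{aligned}
$$
The last inequality uses the pair $(B\cap U,A\cap U)$, which is admissible for the signs $-\sigma$. The indicator in $F_1(W)$ equals $1$ by (5). Thus $e^{\lambda Z_K}\le e^{256d\lambda}F_1(W)F_2(W)F_3(W)$ with probability at least $1/2$ over $T$. Including the case $Z_K=0$, we obtain for every $\sigma$
$$
e^{\lambda Z_K}\le1+2e^{256d\lambda}\,\mathbb E_T\sum_{W\in\mathcal W}F_1(W)F_2(W)F_3(W).\tag{6}
$$

*Step 4: averaging over the signs.* Condition on $T$ and the signs on $T$, and fix any $W\in\mathcal W$. The sets $U_W$ and $V_W$ are now fixed, and the signs on them are uniform. Lemma 13 with $\theta=3\lambda$ gives $\mathbb EF_1^3\le e^{36\lambda^2K}$. The induction hypothesis bounds both $\mathbb EF_2^3$ and $\mathbb EF_3^3$ by $e^{\Phi(K/8,3\lambda)}$. By Hölder's inequality,
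$$
\log\mathbb E[F_1F_2F_3]\le12\lambda^2K+\tfrac23\Phi(K/8,3\lambda)=48\lambda^2K+512d\Big(5+\log8+\log\frac NK\Big).
$$
Combine this with (4) and (6). Since $256\lambda+32+512(5+\log8)\le3700$,
$$
\mathbb Ee^{\lambda Z_K}\le1+2\exp\Big(48\lambda^2K+768d\log\frac NK+3700d\Big)\le e^{\Phi(K,\lambda)},
$$
where the last step uses $3700d+\log3\le768\cdot5d$. ∎

**Proof of Theorem 7.** For $j\ge1$, put
$$
K_j=2^{1-j}m,\qquad t_j=\sqrt{192K_j\Big(768d(5+j\log2)+j+\log\frac8\delta\Big)}.
$$
Fix a sample $z_1^{2m}$ with $d_\rho(z_1^{2m})\le d$. Apply Lemma 6 with $N=2m$ and $\lambda=t_j/(96K_j)$. Markov's inequality gives $\mathbb P_\sigma[Z_{K_j}>t_j]\le e^{-j}\delta/8$. Summing over $j$ and adding the probability that $d_\rho(z_1^{2m})>d$, we get $\mathbb P[\exists j:Z_{K_j}>t_j]\le\delta/4$.

By Lemma 3, with probability at least $1-\delta$, all $h$ and $j$ with $mR(h)\le K_j$ satisfy
$$\lfloor mR(h)\rfloor-m\widehat R^\rho_S(h)\le t_j.$$
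The claim is trivial if $R(h)=0$. Otherwise, choose $j$ with $2^{-j}<R(h)\le2^{1-j}$. Then $mR(h)\le K_j<2mR(h)$ and $j\le1+\log_2(1/R(h))$. Since $u-\lfloor u\rfloor\le\sqrt u$ for all $u\ge0$, and $d\ge1$,
$$
m\big(R(h)-\widehat R^\rho_S(h)\big)\le t_j+\sqrt{mR(h)}\le C\sqrt{mR(h)\Big(d\log\frac e{R(h)}+\log\frac1\delta\Big)}.\qquad∎
$$
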